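# Minimax sample complexities for off-policy evaluation with arbitrary linear features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation from independent transitions drawn from an unknown distribution. Finite-sample theory for temporal difference methods concerns the solution of a projected Bellman equation, which can be far from the linear function closest to the value function. We determine the cost of estimating the closest function itself. For a $\gamma$-discounted Markov decision process with $N$ state-action pairs, $d$ features and second-moment coverage coefficient $C$, the minimax sample complexity at accuracy $\varepsilon$ is
$$\Theta\Big(\frac{CN}{(1-\gamma)^4\varepsilon^2\log(2N/d)}\Big).$$
We also settle tabular off-policy evaluation over a horizon $H$ under the usual concentrability condition. There the answer is
$$\Theta\Big(\frac{CH^3}{\varepsilon^2}+\frac{C|\mathcal S||\mathcal A|H^3}{\varepsilon\log(|\mathcal S||\mathcal A|H)}\Big).$$
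All constants are universal. Both upper bounds come from one estimator, which replays the data without replacement and corrects for missing transitions with signed weights.

**Index Terms:** off-policy evaluation, linear function approximation, misspecification, minimax optimality, estimating the unseen.

## I. Introduction

Off-policy evaluation asks for the value function of one policy given data collected under another. When the state space is large, it is common to seek only a good approximation in the span of $d$ features. The hope is that the number of samples will then depend on $d$ and not on the number of states.

Li, Wu, Chi, Ma, Rinaldo and Wei [1] study this problem with independent transitions. They prove high-probability bounds, in the feature covariance norm, for temporal difference (TD) learning on-policy and for TD with gradient correction (TDC) off-policy. Their bounds have no explicit dependence on the number of states. They give no off-policy lower bound and leave the optimal parameter dependence open.

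*Two targets: fixed point vs. best fit.* The stated aim of [1] is the best linear approximation of the value function. The vector estimated there, and in later refinements for TD [3]–[5], solves a projected Bellman equation. If the value function is not linear in the features, these are different objects. On-policy, the approximation error of the fixed point can exceed the smallest possible error by a factor of up to $(1-\gamma^2)^{-1/2}$ [2], [6]. Off-policy, the factor can be arbitrarily large [7].

We ask how many transitions are needed to estimate the best fit itself. With a single constant feature, this is the problem of estimating the value of a policy. The difficulty is that the target policy visits many state-action pairs that appear rarely, or never, in the data. For functionals of a single distribution, polynomial approximation compensates for unseen symbols and saves a logarithmic factor in samples [14]–[18]. A trajectory needs such a correction at every step, and the variances of the corrections multiply. It is therefore unclear whether any saving survives once the horizon exceeds the logarithm of the number of states. We show that the full saving does.

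### A. Our main contributions

- **A general estimator.** Theorem 1 converts any adaptive program that uses a simulator into an estimator that uses only offline data. For a tuning parameter $K$, its bias is controlled by $KT$ in place of the sample size $T$. The price is a factor $e^{O(K)}$ in the variance, regardless of how long the program runs.

- **Discounted evaluation with linear features.** Theorems 2 and 3 show that the minimax squared error for the best-fit coefficients is of order
$$\frac1{(1-\gamma)^2}\min\Big\{1,\ \frac{CN}{(1-\gamma)^2\,T\log(2N/d)}\Big\},\qquad N=|\mathcal S||\mathcal A|.$$
This holds for every $T$ and $\gamma$, every $C\ge2$, and every $d\le|\mathcal S|/4$. Without realizability, restricting the target to $d$ dimensions thus saves a factor of order $\log(2N/d)$ and no more.

- **Episodic evaluation.** Theorems 4 and 5 show that, under concentrability $C\ge 2$, the minimax squared error for the value of a policy is of order
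$$H^2\min\Big\{1,\ \frac{CH}{T}+\Big(\frac{CHN}{T\log N}\Big)^2\Big\},\qquad N=|\mathcal S||\mathcal A|H.$$
There is no burn-in condition and no assumption on the smallest sampling probability.

Table I compares these results with earlier ones.

| paper | target | sample complexity | matching lower bound |
|---|---|---|---|
| [1], TDC | projected fixed point | $\widetilde O(\varepsilon^{-2})$, with eigenvalue and importance-ratio factors | not given |
| [10] | episodic value | $O(CH^3/\varepsilon^2)$ after an instance-dependent burn-in | asymptotic |
| **This work** | best linear fit | $\dfrac{CN}{(1-\gamma)^4\varepsilon^2\log(2N/d)}$ | all parameters |
| **This work** | episodic value | $\dfrac{CH^3}{\varepsilon^2}+\dfrac{CH^2N}{\varepsilon\log N}$ | all parameters |

*Table I. Number of transitions needed for accuracy $\varepsilon$ with constant probability.*

### B. Other related works

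*Misspecified policy evaluation.* Mou, Pananjady and Wainwright [6] show that the approximation factor of a projected fixed point is unavoidable, up to constants, when the ambient dimension is polynomially larger than the sample size. Amortila, Jiang and Szepesvári [7] characterize off-policy approximation factors with infinite data. For offline policy learning, Foster et al. [8] prove an $\Omega(|\mathcal S|^{1/3})$ lower bound under concentrability and realizability.

*Off-policy evaluation.* The bounds of [9], [10] have leading terms that do not grow with $N$. Rarely sampled pairs enter through higher-order terms or burn-in conditions. Second-moment coverage appears in [9], [11]. The works closest to ours treat one-step problems. Ma, Zhu, Jiao and Wainwright [12] use Chebyshev polynomials for bandits with an unknown behavior policy. Zeng et al. [13] obtain rates, up to logarithmic factors, for treatment effects with many discrete covariates.

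*Estimating the unseen, and replay.* The gain from $T$ to $T\log T$ effective samples originates in [14]–[17], and is called data amplification in [18]. We borrow unbiased estimation of powers of a Poisson mean from this literature. Our lower bounds adapt the moment-matching priors of Wu and Yang [16]. Building trajectories from stored transitions without replacement goes back to [19], [20]. The new ingredients are the weights in Section III and their analysis along a trajectory.

### C. Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,c'$ denote positive universal constants. We write $a\wedge b=\min\{a,b\}$, $(n)_j=n(n-1)\cdots(n-j+1)$, and $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. The point mass at $t$ is $\delta_t$, and $*$ denotes convolution. We set $0/0=0$.

## II. Problem formulation

### A. Model and settings

*Markov decision process.* The state and action spaces $\mathcal S,\mathcal A$ are finite.

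- In the *discounted* setting, $\gamma\in[0,1)$, $H=(1-\gamma)^{-1}$, and $\mathcal Z=\mathcal S\times\mathcal A$.
- In the *episodic* setting, $H$ is the number of steps and $\mathcal Z=\{1,\dots,H\}\times\mathcal S\times\mathcal A$.

We call elements of $\mathcal Z$ *sites* and put $N=|\mathcal Z|$. Acting at site $z$ produces an outcome $y=(r,s')\in[0,1]\times\mathcal S$ with unknown law $Q_z$. The target policy $\pi$ and an initial distribution $\rho$ on $\mathcal S$ are given.

*Data.* We observe $T$ independent pairs
$$(z_t,y_t),\qquad z_t\sim\mu,\quad y_t\sim Q_{z_t},$$
where the distribution $\mu$ on $\mathcal Z$ is unknown. The sampling scheme of [1] is the case in which $\mu$ is the stationary state-action distribution of a behavior policy.

### B. Policy evaluation with linear approximation

*Discounted evaluation.* Let $V(s)=\mathbb E_\pi[\sum_{j\ge0}\gamma^jr_j\mid s_0=s]$. We are given features $\phi:\mathcal S\to\mathbb R^d$ with $\Sigma=\mathbb E_\rho[\phi\phi^\top]\succ0$. The target is
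$$\theta^\circ=\arg\min_\theta\ \mathbb E_\rho\big[(V-\phi^\top\theta)^2\big]=\Sigma^{-1}\mathbb E_\rho[\phi V].$$
The loss $\|\widehat\theta-\theta^\circ\|_\Sigma^2$ is exactly the excess squared error in approximating $V$.

For $f:\mathcal S\to\mathbb R$, define the weighted occupancy and the coverage coefficient
$$\nu_f(z)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb E_{\rho,\pi}\big[|f(s_0)|\,\mathbf 1\{(s_j,a_j)=z\}\big],\qquad C_2=\sup_{\|\theta\|_\Sigma\le1}\sum_z\frac{\nu_{\phi^\top\theta}(z)^2}{\mu(z)}.$$
If $\phi\equiv1$, then $\theta^\circ$ is the value of the policy, and $C_2=1+\chi^2(\nu_1\|\mu)$ is the usual second-moment concentrability coefficient. If the data are on-policy and $\rho$ is their stationary state distribution, Jensen's inequality gives $C_2\le1$ for every feature map.

*Episodic evaluation.* The target is $J=\mathbb E_{\rho,\pi}[\sum_{h=1}^Hr_h]$. The occupancy distribution and the concentrability coefficient are
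$$\nu(h,s,a)=\frac1H\,\mathbb P_{\rho,\pi}(s_h=s,\ a_h=a),\qquad C_\infty=\max_z\frac{\nu(z)}{\mu(z)}.$$

## III. Weighted replay

A *program* draws a random seed and then calls sites one at a time. Each choice may depend on the seed and on earlier outcomes. The program stops after a number of calls bounded by a finite function of the seed, and outputs $F\in[-1,1]$.

In a *genuine run*, each call to $z$ is answered by a fresh draw from $Q_z$. Let $m_z$ be the number of calls to $z$ in such a run, and let $\bar m_z=\mathbb E m_z$. We want to estimate $\mathbb EF$ from the offline data.

### A. The algorithm

*Poisson sample size.* Draw $M\sim\mathrm{Poi}(T/2)$ and use the first $M$ samples. In this section the sample sequence is treated as infinite. Our final estimators return zero if $M>T$, which has probability at most $e^{-T/6}$. The numbers $n_z$ of samples at the different sites are independent, with
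$$n_z\sim\mathrm{Poi}(2x_z),\qquad x_z=T\mu(z)/4.$$

*Weights.* Let $\psi(y)=\sin^4(\sqrt y)/y$. This function is entire, is nonnegative on $[0,\infty)$, and has a simple zero at the origin. For $m\ge1$, define a probability density on $[0,\infty)$ by
$$\kappa_m(y)=\frac{\psi(y)^{m+2}}{\int_0^\infty\psi^{m+2}}=\sum_{j\ge m+2}a_{m,j}\,y^j.$$
For an integer $n\ge0$, define the polynomial
$$g_m(k;n)=\sum_{j\ge m+2}a_{m,j}\,\frac{(n)_{j+1}}{m^{2j+2}}\,k^j.$$
Put $\Gamma_{0,n}=\delta_0$. For $m\ge1$, let $b\sim\mathrm{Bin}(n,1/2)$ and define a signed measure on $[0,\infty)$ by
$$\Gamma_{m,n}(dt)=\mathbb E_b\Big[\mathbf 1\{b\ge m\}\,\frac{b\,\delta_0(dt)+\delta_1(dt)}{b+1}+\mathbf 1\{b<m\}\,\mathbf 1\{t\ge m\}\,g_m(t-m;\,n-b)\,dt\Big].\tag{1}$$
Given a budget $K\ge1$ and vectors $\mathbf m=(m_z)$ and $\mathbf n=(n_z)$, set
$$W(\mathbf m,\mathbf n)=\Big(\mathop{*}_{z\in\mathcal Z}\Gamma_{m_z,n_z}\Big)\big([0,K]\big).\tag{2}$$

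*Replay.* Put the observed outcomes at each site in uniformly random order. Run the program, answering each call with the next unused outcome at that site. If a site runs out of outcomes, return zero. Otherwise return $F\cdot W(\mathbf m,\mathbf n)$.

The estimator $\widehat F$ is the average of the returned value over the seed and the orderings, with the data held fixed. It does not use $\mu$.

### B. Bias and variance of weighted replay

Throughout, $B=e^{400K}$, and sums involving $1/x_z$ run over sites with $\mu(z)>0$.

**Theorem 1.** *Suppose that a genuine run almost surely calls only sites with $\mu(z)>0$. For every $K\ge1$, we have $|\widehat F|\le B$ and*
$$|\mathbb E\widehat F-\mathbb EF|\le\mathbb E\Big[1\wedge\frac{21}{K}\sum_z\frac{m_z(m_z\wedge K)}{x_z}\Big],\tag{3}$$
$$\operatorname{Var}(\widehat F)\le6B^2\sum_z\frac{\bar m_z^2}{x_z}.\tag{4}$$

Each replay is bounded by $B$. Replacing the exact average by $R$ independent replays therefore adds at most $B^2/R$ to the variance.

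*Proof sketch and technical novelty.* The measure $\Gamma_{m,n}$ is signed, but its expectation is a probability distribution. It is the law of a random toll with mean $O(m^2/x)$. The expected weight of a run is the probability that its tolls add up to at most $K$, so Markov's inequality controls the bias. The negative parts of the measures affect only the variance, and their growth is exponential in the total toll.

One budget is thus shared by the whole run. It is spent on the poorly sampled sites, although the algorithm cannot tell which sites those are. A separate polynomial approximation at each step would instead divide the available degree among the steps.

## IV. Discounted evaluation with linear features

### A. Sample complexity of weighted replay

For each state $s$, consider the following program. Draw $\zeta$ with $\mathbb P(\zeta=j)=(1-\gamma)\gamma^j$, follow $\pi$ from $s$ through step $\zeta$, and output $r_\zeta$. Let $\widehat V(s)$ be $H$ times its weighted replay estimate, with
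$$K=\max\{1,\ \log(2N/d)/1600\}.$$
Put $\widetilde\theta=\Sigma^{-1}\mathbb E_\rho[\phi\widehat V]$. Let $\widehat\theta$ be the $\Sigma$-norm projection of $\widetilde\theta$ onto $\{\|\theta\|_\Sigma\le H\}$, or zero if $M>T$.

**Theorem 2.** *If $C\ge1$ and $C_2\le C$, then for every $T\ge1$,*
$$\mathbb E\|\widehat\theta-\theta^\circ\|_\Sigma^2\lesssim H^2\min\Big\{1,\ \frac{CNH^2}{T\log(2N/d)}\Big\}.$$

**Corollary 1.** *For $0<\varepsilon\le H$ and $0<\delta<1$, accuracy $\varepsilon$ in the $\Sigma$-norm is attainable with probability $1-\delta$ whenever*
$$T\ge c'\,\frac{CN\log(2/\delta)}{(1-\gamma)^4\varepsilon^2\log(2N/d)}.$$

*Proof.* Split the data into $\Theta(\log(2/\delta))$ groups. By Theorem 2 and Markov's inequality, each group's estimate is within $\varepsilon/3$ of $\theta^\circ$ with probability at least $8/9$. With probability $1-\delta$, more than half of the estimates are. Return any estimate that lies within $2\varepsilon/3$ of more than half of them. ∎

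### B. Minimax lower bounds

**Theorem 3.** *Let $|\mathcal S|\ge4d$, $|\mathcal A|\ge1$, $\gamma\in[0,1)$, $C\ge2$ and $T\ge1$. For every estimator $\widehat\theta$, there is an instance with $C_2\le C$ on which*
$$\mathbb P\Big(\|\widehat\theta-\theta^\circ\|_\Sigma^2\ge cH^2\min\Big\{1,\ \frac{CNH^2}{T\log(2N/d)}\Big\}\Big)\ge\frac14.$$
*For $d=1$, the instance has $\phi\equiv1$.*

Hence Corollary 1 is optimal up to a constant factor when $\varepsilon/H$ is below a small universal constant and $\delta<1/4$ is fixed.

*Comparisons to prior literature.* There is no conflict with the dimension-dependent bounds of [1], which concern the fixed point. For the value of a policy, the leading squared error in [9] is of order $CH^4/T$. Theorem 3 shows that a bound holding uniformly over instances with coverage $C$ must be larger by a factor of order $N/\log N$, however large $T$ is.

## V. Episodic evaluation

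Consider the program that follows $\pi$ from $s_1\sim\rho$ and outputs $H^{-1}\sum_hr_h$. Take $K=\max\{1,\log(2N)/1600\}$. Let $\widehat J$ be $H\widehat F$ clipped to $[0,H]$, or zero if $M>T$. Define
$$\mathcal R=H^2\min\Big\{1,\ \frac{CH}{T}+\Big(\frac{CHN}{T\log(2N)}\Big)^2\Big\}.$$

**Theorem 4.** *If $C_\infty\le C$, then $\mathbb E(\widehat J-J)^2\lesssim\mathcal R$ for every $T\ge1$.*

**Theorem 5.** *Let $|\mathcal S|\ge4$, $|\mathcal A|\ge1$, $H\ge2$, $C\ge2$ and $T\ge1$. For every estimator $\widehat J$, there is an instance with $C_\infty\le C$ on which $\mathbb P\big((\widehat J-J)^2\ge c\mathcal R\big)\ge1/4$.*

Solving $\mathcal R\asymp\varepsilon^2$ for $T$ gives the second formula in the abstract, for $\varepsilon/H$ below a small universal constant. The first term of that formula is the familiar asymptotic rate [10]. The two theorems show that this rate holds uniformly exactly when $\varepsilon\lesssim\log(N)/(|\mathcal S||\mathcal A|)$.

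## VI. Proof of Theorem 1 (weighted replay)

For a signed measure on $[0,\infty)$, write $\|\Gamma\|_*=\int e^{-400t}|\Gamma|(dt)$. This norm is submultiplicative under convolution, and $|\Gamma([0,K])|\le B\|\Gamma\|_*$.

**Lemma 1.** *Let $m\ge1$.*

*(a) For every $n$, $\|\Gamma_{m,n}\|_*\le1$. If $n<m$, then $\Gamma_{m,n}=0$.*

*(b) If $n\sim\mathrm{Poi}(2x)$ with $x>0$, then $\mathbb E\Gamma_{m,n}$ is the law of a random variable $\tau\ge0$ with $\mathbb E[\tau\wedge K]\le21\,m(m\wedge K)/x$.*

*(c) For the same $n$, $\mathbb E\|\Gamma_{m,n}-\delta_0\|_*\le2m/x$ and $\mathbb E\|\Gamma_{m,n}-\delta_0\|_*^2\le8m^2/x^2$.*

*Proof.* See Appendix B. ∎

By (a), $|W|\le B$, and hence $|\widehat F|\le B$. Telescoping the convolution in (2) also gives the following fact. If each factor $\Gamma_z$ is replaced by a measure $\Gamma'_z$ with $\|\Gamma'_z\|_*\le1$, then $W$ changes by at most
$$B\sum_z\|\Gamma_z-\Gamma_z'\|_*.\tag{5}$$

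*Step 1: a replay is part of a genuine run.* Extend the randomly ordered list at each site $z$ by infinitely many fresh draws from $Q_z$. Given $\mathbf n$, the extended lists are independent i.i.d. sequences. Running the program on them is therefore a genuine run, and it is independent of $\mathbf n$.

This run agrees with the replay unless $m_z>n_z$ for some $z$. In that case $W(\mathbf m,\mathbf n)=0$ by Lemma 1(a). So the replay always returns $F\,W(\mathbf m,\mathbf n)$, where $(F,\mathbf m)$ comes from a genuine run independent of $\mathbf n$.

*Step 2: the bias.* Fix $\mathbf m$. Since the counts are independent, Lemma 1(b) gives
$$w(\mathbf m):=\mathbb E_{\mathbf n}W(\mathbf m,\mathbf n)=\mathbb P\Big(\sum_z\tau_z\le K\Big),$$
where the $\tau_z$ are independent and $\tau_z=0$ when $m_z=0$. The event $\sum_z\tau_z>K$ implies $\sum_z(\tau_z\wedge K)\ge K$. By Markov's inequality,
$$0\le1-w(\mathbf m)\le1\wedge\frac{21}K\sum_z\frac{m_z(m_z\wedge K)}{x_z}.$$
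Step 1 gives $\mathbb E\widehat F=\mathbb E[Fw(\mathbf m)]$, which proves (3).

*Step 3: decoupling two replays.* Put $\Xi=\sum_z\bar m_z^2/x_z$. Take two replays on the same data, with independent seeds, orderings and extensions. Then
$$\mathbb E\widehat F^2=\mathbb E\big[F\,W(\mathbf m,\mathbf n)\,F'\,W(\mathbf m',\mathbf n)\big].$$

Condition on $\mathbf n$ and on the first run. The outcomes which that run did not read remain independent, with their original laws. At each site, the second ordering is an independent uniform permutation of the first.

Call a position in the second ordering *old* if it holds an outcome read by the first run. We may generate the second family of lists by taking completely fresh lists and overwriting their old positions. Let $(F^*,\mathbf m^*)$ be the run with the second seed on the fresh lists. It is independent of $\mathbf n$, the first run and the permutations. It equals $(F',\mathbf m')$ unless it reads an old position.

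Each of the first $n_z$ positions at $z$ is old with conditional probability at most $m_z/n_z$. The probability of disagreement is therefore at most
$$\sum_z\bar m_z^2\ \mathbb E\Big[\frac{\mathbf 1\{n_z\ge1\}}{n_z}\Big]\le\sum_z\bar m_z^2\ \mathbb E\Big[\frac2{n_z+1}\Big]\le\Xi.$$
It follows that
$$\operatorname{Var}(\widehat F)\le2B^2\Xi+\mathbb E\,\big|\operatorname{Cov}_{\mathbf n}\big(W(\mathbf m,\mathbf n),W(\mathbf m^*,\mathbf n)\big)\big|.\tag{6}$$

*Step 4: decoupling the weights.* Fix $\mathbf m,\mathbf m^*$, and let $I=\{z:m_z\ge1,\ m_z^*\ge1\}$. Obtain $\mathbf n'$ from $\mathbf n$ by resampling the coordinates in $I$. Then $W(\mathbf m^*,\mathbf n')$ is independent of $W(\mathbf m,\mathbf n)$ and has the same law as $W(\mathbf m^*,\mathbf n)$. By (5) and Lemma 1(c), the absolute covariance in (6) is at most
$$B\,\mathbb E\big|W(\mathbf m^*,\mathbf n)-W(\mathbf m^*,\mathbf n')\big|\le4B^2\sum_{z\in I}\frac{m_z^*}{x_z}\le4B^2\sum_z\frac{m_zm_z^*}{x_z}.$$
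The right side has expectation $4B^2\Xi$. Substituting into (6) proves (4). ∎

## VII. Proofs of Theorems 2 and 4 (upper bounds)

### A. Proof of Theorem 2

*Step 1: one direction.* Fix $f=\phi^\top\theta$ with $\|\theta\|_\Sigma=1$, and put $a=\mathbb E_\rho|f|>0$. Modify the program of Section IV so that it draws $s_0$ from $|f|\rho/a$ and outputs $\operatorname{sign}(f(s_0))\,r_\zeta$. For this program,
$$aH\,\mathbb EF=\mathbb E_\rho[fV],\qquad aH\,\widehat F=\mathbb E_\rho[f\widehat V],\qquad\bar m_z=H\nu_f(z)/a.$$
Since $C_2<\infty$, it calls only sites with $\mu(z)>0$.

For nonnegative numbers $t_z$, we have $1\wedge\sum_zt_z^2\le\sum_zt_z$. Applying this in (3), followed by Cauchy–Schwarz, gives
$$\big|\mathbb E\,\mathbb E_\rho[f(\widehat V-V)]\big|\le aH\sqrt{\frac{84}{KT}}\sum_z\frac{\bar m_z}{\sqrt{\mu(z)}}\le H^2\sqrt{\frac{84\,CN}{KT}}.\tag{7}$$
Similarly, (4) gives
$$\operatorname{Var}\big(\mathbb E_\rho[f\widehat V]\big)\le24B^2CH^4/T.\tag{8}$$

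*Step 2: all directions.* We have $\theta^\top\Sigma(\widetilde\theta-\theta^\circ)=\mathbb E_\rho[f(\widehat V-V)]$. Taking the supremum of (7) over $\theta$ bounds $\|\mathbb E\widetilde\theta-\theta^\circ\|_\Sigma$. Summing (8) over a $\Sigma$-orthonormal basis bounds the total variance. Thus
$$\mathbb E\|\widetilde\theta-\theta^\circ\|_\Sigma^2\le\frac{CH^4}{T}\Big(\frac{84N}K+24\,dB^2\Big).$$
Our choice of $K$ gives $K\gtrsim\log(2N/d)$ and
$$dB^2\le e^{800}\,d\sqrt{2N/d}\lesssim\frac N{\log(2N/d)}.$$

Since $\|\theta^\circ\|_\Sigma\le H$, projection does not increase the loss, and it caps the loss at $4H^2$. The event $M>T$ contributes at most $H^2e^{-T/6}\lesssim H^2/T$, which the stated bound absorbs. ∎

### B. Proof of Theorem 4

Here $m_z\in\{0,1\}$ and $\bar m_z=H\nu(z)\le\eta x_z$, where $\eta=4CH/T$. By (3),
$$|\mathbb E\widehat F-\mathbb EF|\le21\eta N/K.\tag{9}$$
The variance bound (4) is too weak for this theorem. We prove instead that
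$$\operatorname{Var}(\widehat F)\le2\eta+25B^2\eta^2N.\tag{10}$$

*Step 1: variance due to the counts.* By Step 1 of Section VI, $\mathbb E[\widehat F\mid\mathbf n]$ is the average of $FW(\mathbf m,\mathbf n)$ over genuine runs. Replacing the factor at site $z$ by $\delta_0$ produces a quantity that does not depend on $n_z$. By (5), this changes the average by at most $B\bar m_z\|\Gamma_{1,n_z}-\delta_0\|_*$. The Efron–Stein inequality and Lemma 1(c) give
$$\operatorname{Var}\big(\mathbb E[\widehat F\mid\mathbf n]\big)\le8B^2\sum_z\frac{\bar m_z^2}{x_z^2}\le8B^2\eta^2N.\tag{11}$$

*Step 2: variance due to the outcomes.* Fix $\mathbf n$. Add one unobserved outcome to each empty site, so that site $z$ holds $n_z^+=\max\{n_z,1\}$ outcomes. This does not change $\widehat F$, because $W$ vanishes on runs that visit an empty site.

Let $z_h$ be the site called at step $h$. For a function $G$ of a run, let $\widehat G$ be its average over replays of the padded data. The next lemma plays the role of the total variance argument used with generative models [21].

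**Lemma 2.** *Define $\omega_0=0$ and*
$$\omega_h=\max\Big\{\omega_{h-1},\ \frac{\bar m_{z_h}+\omega_{h-1}}{n^+_{z_h}}\Big\}.$$
*For every bounded function $G$ of the seed and the first $h$ outcomes,*
$$\operatorname{Var}(\widehat G\mid\mathbf n)\le\mathbb E[\omega_hG^2\mid\mathbf n],$$
*where the expectation on the right is over a genuine run.*

*Proof.* See Appendix B. ∎

Call a site *bad* if $n_z<\max\{2,x_z\}$. At any other site, $(\bar m_z+\omega)/n_z^+\le\eta+\omega/2\le\max\{2\eta,\omega\}$. By induction,
$$\omega_H\le2\eta+\sum_{z\text{ bad}}m_z\bar m_z.$$
For $x_z\ge2$, the Poisson lower tail gives $\mathbb P(z\text{ bad})\le e^{-x_z/4}\le9/x_z^2$. The last bound holds trivially for $x_z<2$.

Apply Lemma 2 to $G=FW$ and average over $\mathbf n$. Since the run is independent of $\mathbf n$,
$$\mathbb E\operatorname{Var}(\widehat F\mid\mathbf n)\le2\eta\,\mathbb EW^2+9B^2\eta^2N.\tag{12}$$
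Finally, (5) and Lemma 1(c) give $\mathbb E|W-1|\le2B\eta N$. Hence
$$\mathbb EW^2\le1+2B\,\mathbb E|W-1|\le1+4B^2\eta N.$$
Together with (11) and (12), this proves (10).

*Step 3: conclusion.* Our choice of $K$ gives $B^2\lesssim\sqrt N\lesssim N/\log^2(2N)$. By (9) and (10),
$$\mathbb E(\widehat F-J/H)^2\lesssim\eta+\Big(\frac{\eta N}{\log(2N)}\Big)^2.$$
Clipping does not increase the loss, and it caps $(\widehat J-J)^2$ at $H^2$. The event $M>T$ contributes at most $H^2e^{-T/6}\lesssim H^2\eta$, since $C\ge1$. ∎

## VIII. Discussion

We have determined, up to universal constants, the minimax error of two off-policy problems: the best linear fit to a discounted value function, and the value of an episodic policy. In both, the logarithmic saving known from one-step problems persists at every horizon. The constants in (1)–(2) are very large, so the estimator establishes what is statistically possible and is not yet a practical method.

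Several questions remain open.

- In the discounted setting our matching bounds use second-moment coverage. We do not determine the sharp horizon dependence under a uniform bound on the occupancy ratio. Repeated visits cost a factor $m_z\wedge K$ in (3), and we do not know whether this is necessary for value estimation.
- The lower bounds require $C\ge2$ and allow a general unknown $\mu$. They do not give the rate for stationary on-policy data or for a known $\mu$.
- We have not shown that the factor $\log(2/\delta)$ in Corollary 1 is optimal.

## Appendix A. Proofs of Theorems 3 and 5 (minimax lower bounds)

### A. Hidden gateways

Both proofs use the following family. There are $d$ blocks, each containing $q$ special sites called *gateways*. Gateway $z$ has parameters $\sigma_z\in\{\pm1\}$ and $U_z\ge1$, and its outcome is a deterministic function of $(z,\sigma_z)$. All other sites have fixed outcome laws and fixed weights $\widetilde\mu(z)$, which sum to $1.1$. The gateways have weights
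$$\widetilde\mu(z)=\frac{uU_z}{dq},\qquad u=\min\Big\{\frac1{2000},\ \frac{c_0\,dq}{T\log(2q)}\Big\},$$
where $c_0$ is a small universal constant. The sampling distribution is $\mu=\widetilde\mu/|\widetilde\mu|$, where $|\widetilde\mu|$ is the total weight. Let $\bar\sigma_l$ be the average sign in block $l$.

**Lemma 3.** *For every estimator $\widehat\sigma\in\mathbb R^d$ based on $T$ samples, there are parameters with $|\widetilde\mu|\le1.2$ such that*
$$\mathbb P\Big(\frac1d\sum_{l=1}^d(\widehat\sigma_l-\bar\sigma_l)^2\ge\frac1{2560}\Big)\ge\frac14.$$

*Proof.*

*Step 1: a prior.* Suppose first that $q\ge2000$, and put $D=\lceil\log_2(20q)\rceil$. On $[1,20D^2]$, the function $1/U$ is at uniform distance at least $1/8$ from every polynomial $P$ of degree less than $D$. Otherwise we would have $|P|\le9/8$ and $P(1)-P(2)>1/4$. But Markov's inequality for polynomials gives $|P'|\le\frac98\cdot2D^2/(20D^2-1)<1/4$.

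By duality for uniform approximation, there is a finitely supported signed measure $\varpi$ on this interval that has total mass $|\varpi|=1$, annihilates these polynomials, and satisfies $\int U^{-1}d\varpi\ge1/8$.

Define a law for $(U,\varsigma)$ by putting mass $|\varpi(\{U\})|/U$ at $(U,\operatorname{sign}\varpi(\{U\}))$. Split the remaining mass equally between $(1,1)$ and $(1,-1)$. Then
$$\mathbb E\varsigma\ge1/8,\qquad\mathbb EU\le2,\qquad\mathbb E[\varsigma U^j]=0\quad(1\le j\le D).\tag{13}$$
If $q<2000$, take $U=\varsigma=1$ instead.

Draw $(U_z,\varsigma_z)$ independently at all gateways. Draw independent uniform signs $v_1,\dots,v_d$, and put $\sigma_z=v_l\varsigma_z$ in block $l$. Then
$$\mathbb P(v_l\bar\sigma_l\ge1/16)\ge0.95,\qquad\mathbb P(|\widetilde\mu|\le1.2)\ge0.99.\tag{14}$$
The first bound follows from Hoeffding's inequality, and is immediate when $q<2000$. The second follows from Markov's inequality.

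*Step 2: the signs $v_l$ are hidden.* Consider an experiment with independent $\mathrm{Poi}(10T\widetilde\mu(z))$ sample counts. Its total count is at least $T$ with probability at least $0.99$. On that event, the first $T$ samples in random order are i.i.d. from the original model, and we apply $\widehat\sigma$ to them. Otherwise we output zero.

The count at a gateway is $\mathrm{Poi}(\lambda U_z)$, where $\lambda=10Tu/(dq)\le10c_0/\log(2q)$. Its sign is observed only if the count is positive. For $q\ge2000$, the total variation distance between the data at one gateway under $v_l=1$ and under $v_l=-1$ is at most
$$\sum_{k\ge1}\Big|\mathbb E\Big[\varsigma\,e^{-\lambda U}\frac{(\lambda U)^k}{k!}\Big]\Big|\le\sum_{j>D}\frac{(40\lambda D^2)^j}{j!}\le\sum_{j>D}(40e\lambda D)^j\le2^{-D}.$$
The first inequality expands the exponential and uses (13). The last holds when $c_0$ is small.

The distance for a whole block is therefore at most $q2^{-D}\le0.05$. For $q<2000$, it is at most $q\lambda\le0.05$, again for small $c_0$. Data outside block $l$ are independent of that block and of $v_l$. Hence $\mathbb P(v_l\widehat\sigma_l\le0)\ge0.475$.

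*Step 3: combining the blocks.* By (14), each block satisfies $|\widehat\sigma_l-\bar\sigma_l|\ge1/16$ with probability at least $0.4$. The fraction of such blocks lies in $[0,1]$ and has mean at least $0.4$. It is therefore at least $0.1$ with probability at least $1/3$.

Discard the events that the total count is below $T$ or that $|\widetilde\mu|>1.2$. The remaining probability is at least $1/3-0.02>1/4$. Averaging over the prior yields the required parameters. ∎

### B. Proof of Theorem 3

*Construction of MDP instances.* The policy $\pi$ is uniform. Two absorbing states, *top* and *bottom*, pay rewards $1$ and $0$.

Each of $d$ blocks contains an absorbing *anchor* with reward $0$ and $\lfloor(|\mathcal S|-2)/d\rfloor-1$ further states. All sites at these further states are gateways, so $N/6\le dq\le N$. Gateway $z$ pays $(1+\sigma_z)/2$. It leads to top if $\sigma_z=1$ and to bottom otherwise. Any remaining states are unused.

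For a parameter $p\le1/20$, the distribution $\rho$ gives mass $(1-p)/d$ to each anchor. It spreads mass $p/d$ evenly over the gateway states of each block.

Set $\phi=e_l$ on block $l$ and $\phi=e_1$ outside the blocks. Then
$$\Sigma=I/d,\qquad\theta_l^\circ=pH(1+\bar\sigma_l)/2.$$
Give each anchor weight $1/d$, and give top and bottom weight $1/20$ each. Split these weights evenly over actions.

*Calculation of the coverage.* Let $f$ equal $f_l$ on block $l$, with $d^{-1}\sum_lf_l^2\le1$. There are three contributions to $\sum_z\nu_f(z)^2/\widetilde\mu(z)$.

- Anchor $l$ has occupancy at most $|f_l|/d$, so the anchors contribute at most $1$.
- Top and bottom have total occupancy at most $p$, so they contribute at most $20p^2$.
- A gateway in block $l$ has occupancy $|f_l|p/(Hdq)$ and weight at least $u/(dq)$. The gateways contribute at most $p^2/(H^2u)$.

Choose $p=\min\{1/20,\ H\sqrt{Cu}/2\}$. When $|\widetilde\mu|\le1.2$ and $C\ge2$,
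$$C_2\le1.2\,(1.05+C/4)\le C.$$

*Application of Lemma 3.* The squared error is at least $(pH/2)^2/2560$ with probability at least $1/4$. The definition of $u$ gives
$$p^2\gtrsim\min\Big\{1,\ \frac{CNH^2}{T\log(2N/d)}\Big\}.$$
This proves the theorem. ∎

### C. Proof of Theorem 5

It suffices to prove the bound for each of the two terms in $\mathcal R$ separately. In both constructions $\pi$ is uniform, there is a state $o$, and top and bottom are absorbing.

*The term $CH/T$.* Start at $o$. The first step leads to top with probability $1/2\pm\Delta$, and to bottom otherwise. Top pays $1$ at steps $2,\dots,H$, and all other rewards are zero.

Let $\mu$ spread mass $1/(CH)$ evenly over the sites $(1,o,a)$. Spread the rest evenly over the sites of top and bottom at later steps. Each of those sites has mass at least $1/(2H|\mathcal A|)$, so $C_\infty\le C$.

For $\Delta\le1/4$, the two data distributions have Kullback–Leibler divergence $O(T\Delta^2/(CH))$. Taking $\Delta=c\min\{1,\sqrt{CH/T}\}$ makes their total variation distance at most $1/2$. The two values differ by $2\Delta(H-1)$, and Le Cam's two-point argument gives the claim.

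*The term $(CHN/(T\log 2N))^2$.* Let $H_0=\lfloor H/2\rfloor$. Use one block. Its gateways are all sites at steps $h\le H_0$ whose state is not $o$, top or bottom. Then $N/12\le q\le N$.

Choose $\rho$ and the transitions out of $o$ so that each gateway is visited with probability $p/q$, and the process otherwise stays at $o$. A gateway leads to top or bottom according to its sign. Top pays $1$ at steps $h>H_0$, and all other rewards are zero. Thus
$$J=p(H-H_0)(1+\bar\sigma_1)/2.$$

Give each site of $o$ weight $1/(H|\mathcal A|)$, and each site of top or bottom weight $1/(20H|\mathcal A|)$. The ratio $\nu/\widetilde\mu$ is at most $1$ at $o$, at most $20p$ at top and bottom, and at most $p/(Hu)$ at gateways.

With $p=\min\{1/20,\ CHu/2\}$, we have $C_\infty\le C$ whenever $|\widetilde\mu|\le1.2$. By Lemma 3, with probability at least $1/4$,
$$|\widehat J-J|\gtrsim pH\gtrsim H\min\Big\{1,\ \frac{CHN}{T\log(2N)}\Big\}.$$
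This completes the proof. ∎

## Appendix B. Proofs of auxiliary lemmas

### A. Proof of Lemma 1

*Properties of $\kappa_m$.* On $[1,2]$ we have $\psi\ge\sin^4(1)/2\ge1/4$. Hence $\int_0^\infty\psi^{m+2}\ge4^{-(m+2)}$. Since $\psi(y)\le1/y$, a variable $Y$ with density $\kappa_m$ satisfies
$$\mathbb EY\le4+4^{m+2}\int_4^\infty y^{-m-1}dy\le20.\tag{15}$$

Replacing $\sin$ by $\sinh$ majorizes the Taylor coefficients in absolute value. Using $\sinh t\le te^t$ and $\sinh t\le e^t/2$, we obtain
$$\sum_j|a_{m,j}|\,y^j\le\Big(\frac{4\sinh^4\sqrt y}{y}\Big)^{m+2}\le e^{4(m+2)\sqrt y}\le e^{12m\sqrt y}.$$
Take $y=nk/m^2$ and use $(n)_{j+1}\le n^{j+1}$. For $k\ge0$, this gives
$$|g_m(k;n)|\le n\,e^{12\sqrt{nk}}\le n\,e^{n/10+360k}.\tag{16}$$

*Proof of (a).* If $n<m$, then $b<m$ and $g_m(\cdot\,;n-b)=0$, so $\Gamma_{m,n}=0$.

In general, the atomic part of (1) has norm at most
$$1-\frac{1-e^{-400}}{n+1}\le1-\frac1{2(n+1)}.$$
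Also,
$$\mathbb P(b<m)\le e^m\Big(\frac{1+e^{-1}}2\Big)^n\le e^{m-0.37n}.$$
By (16), the continuous part has norm at most
$$e^{m-0.37n}\cdot n\,e^{n/10}\cdot\frac{e^{-400m}}{40}\le\frac{n\,e^{-0.27n}}{40}\le\frac1{2(n+1)}.$$
Adding the two parts gives $\|\Gamma_{m,n}\|_*\le1$.

*Proof of (b).* When $n\sim\mathrm{Poi}(2x)$, the variables $b$ and $n-b$ are independent $\mathrm{Poi}(x)$. Since $\mathbb E(n-b)_j=x^j$ and the series converges absolutely,
$$\mathbb E\,g_m(k;n-b)=\frac x{m^2}\,\kappa_m\Big(\frac{xk}{m^2}\Big).$$
This is the density of $m^2Y/x$. Thus $\mathbb E\Gamma_{m,n}$ is the law of the following variable $\tau$. Draw $b\sim\mathrm{Poi}(x)$.

- If $b\ge m$, let $\tau$ be Bernoulli with mean $1/(b+1)$.
- If $b<m$, let $\tau=m+m^2Y/x$, with $Y$ independent of $b$.

In both cases $\mathbb P(\tau>0\mid b)\le m/(b+1)$. Since $\mathbb E[1/(b+1)]\le1/x$, we have $\mathbb P(\tau>0)\le m/x$. By (15),
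$$\mathbb E\tau\le m\,\mathbb P(\tau>0)+20m^2/x\le21m^2/x.$$
We also have $\mathbb E[\tau\wedge K]\le K\,\mathbb P(\tau>0)\le Km/x$. These two bounds prove (b).

*Proof of (c).* Let $\alpha=\Gamma_{m,n}(\{0\})\in[0,1]$. By (a), the rest of $\Gamma_{m,n}$ has norm at most $1-\alpha$. Therefore
$$\|\Gamma_{m,n}-\delta_0\|_*\le2(1-\alpha)\le2m\,\mathbb E\Big[\frac1{b+1}\,\Big|\,n\Big].$$
Taking expectations gives the first bound. The second follows from Jensen's inequality and
$$\mathbb E\frac1{(b+1)^2}\le\mathbb E\frac2{(b+1)(b+2)}\le\frac2{x^2}.$$
∎

### B. Proof of Lemma 2

All expectations are conditional on $\mathbf n$. We use induction on $h$. For $h=0$, the average $\widehat G$ does not depend on the data, so its variance is zero.

For $h\ge1$, write $G=G_0+G_1$, where $G_0$ is the conditional expectation of $G$ in a genuine run given the seed and the first $h-1$ outcomes. These variables determine $z_h$ and $\omega_h$.

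For a site $z$ at step $h$ and an outcome $y$, let $G_{z,y}$ be $\mathbf 1\{z_h=z\}\,G_1$ with the $h$-th outcome set to $y$. It is a function of the earlier history, and $\int G_{z,y}\,Q_z(dy)=0$. Write $y_{z,1},\dots,y_{z,n_z^+}$ for the outcomes stored at $z$. Then
$$\widehat G=\widehat{G_0}+\sum_z\frac1{n_z^+}\sum_{i=1}^{n_z^+}\widehat{G_{z,y}}\Big|_{y=y_{z,i}},$$
where the outer sum is over sites at step $h$.

Given the data at earlier steps, the terms of the double sum are independent and centered. Hence
$$\operatorname{Var}(\widehat G)=\operatorname{Var}(\widehat{G_0})+\sum_z\frac1{n_z^+}\int\mathbb E\big[\widehat{G_{z,y}}^{\,2}\big]\,Q_z(dy).$$

A replay of the padded data has the law of a genuine run, so $\mathbb E\widehat{G_{z,y}}=\mathbb EG_{z,y}$. Since $\mathbb P(z_h=z)=\bar m_z$, Cauchy–Schwarz and the induction hypothesis give
$$\mathbb E\big[\widehat{G_{z,y}}^{\,2}\big]=(\mathbb EG_{z,y})^2+\operatorname{Var}(\widehat{G_{z,y}})\le\mathbb E\big[(\bar m_z+\omega_{h-1})\,G_{z,y}^2\big].$$
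Applying the induction hypothesis to $G_0$ as well, we obtain
$$\operatorname{Var}(\widehat G)\le\mathbb E[\omega_{h-1}G_0^2]+\mathbb E[\omega_hG_1^2]\le\mathbb E[\omega_h(G_0^2+G_1^2)]=\mathbb E[\omega_hG^2].$$
The last equality holds because $G_1$ is centered given the history that determines $\omega_hG_0$. ∎
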